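# Two Tree-Structured Datasets That No Sparse Bayesian Net on Their Variables Can Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Landes and Williamson (2022) integrate two consistent datasets into a Bayesian net without solving an optimisation problem, but their net can contain a table over all the shared variables. We show that an exponential cost is unavoidable in the worst case, even when both dataset distributions are tree-structured with at most 17 values per variable, and even if maximum entropy and exact agreement are both given up. (i) For an explicit pair of such distributions, every Bayesian or Markov net on the measured variables that agrees with both has a factor involving all the shared variables. (ii) Let the error of a net be the sum of its total variation distances from the two distributions, so that ignoring one dataset gives error at most 1. For such pairs on $N$ variables, and Bayesian nets on these variables whose tables involve at most $d$ variables, where $2\le d\le N/660$, the least error that can be guaranteed is $1-e^{-\Theta(N/d)}$. (iii) The lower bound in (ii) persists if the net may use $cN/d$ bits of auxiliary variables, for a small constant $c>0$. For our examples, $O(N/d)$ such bits suffice for exact agreement with tables on at most $d+2$ variables.

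## 1. Introduction

Studies of the same population often measure different but overlapping sets of variables. Suppose that each study is described by a small Bayesian net and that the studies agree where they overlap. Is there a small Bayesian net that describes them together?

Landes and Williamson (2022) integrate datasets by means of the probability function $P^\dagger$ that has maximum entropy among those agreeing with the data. A Bayesian net representing $P^\dagger$ is an *objective Bayesian net* (OBN). Their general algorithm, OBN-cDS, builds it on a triangulation of the union of the graphs learned from the separate datasets. Their simplest case is that of two datasets, where a special algorithm, OBN-2cDS, reads every parameter off the data. This algorithm joins the shared variables, called the *centre*, into a clique, so its output can be exponentially larger than the nets from which it starts.

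There are several ways in which one might hope to do better. One could choose a different graph, replace $P^\dagger$ by another function that fits the data, accept an approximate fit, or add a few auxiliary variables. In this paper we construct two hidden Markov chains for which all four measures, taken together, fail. No sparse net with few auxiliary variables does appreciably better than a net which discards one of the two datasets.

We take all variables to be discrete, and we identify a dataset with the frequency distribution that it estimates. The lower bounds concern these distributions, rather than the list of rows in a small sample. They need no assumption from complexity theory.

Section 2 reviews related work and Section 3 constructs the datasets. Section 4 treats exact agreement, and shows along the way that the correctness theorem for OBN-cDS needs a further hypothesis. Section 5 proves the main result, on approximate agreement. Section 6 gives matching upper bounds.

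The contributions are: (a) a pair of tree-structured distributions for which every exact fit on the measured variables has a factor on the whole centre; (b) the worst-case trade-off between sparsity and fit for two tree-structured distributions with at most 17 values per variable, up to the constant in the exponent; and (c) the amount of auxiliary state needed to escape the lower bound on our examples, up to a constant factor.

## 2. Related Work

Three lines of research bear on our question.

The first concerns hardness. Maximum entropy inference is intractable in general, under complexity assumptions (Maung and Paris, 1990). Finding a smallest consensus structure for several Bayesian nets is NP-hard (Peña, 2011). Emerson (2026) shows that compatible conditional distributions with small circuits can lack a joint distribution with a small circuit, unless the polynomial hierarchy collapses. These results do not bound the size of a net that fits two marginal distributions.

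The second concerns the gluing of distributions. Two distributions that agree on their overlap always have a common extension (Vorob'ev, 1962). The standard one, which is $P^\dagger$, is the Markov combination of Dawid and Lauritzen (1993). Massa and Lauritzen (2010) study such combinations of graphical models, and Endres and Augustin (2016) use Bayesian nets for statistical matching. It is familiar that summing out variables can create large cliques, and hence that this particular extension can be dense. Our bounds hold for every extension.

The third, and closest, concerns couplings of Markov chains. Crane et al. (2026) study Markov couplings of two chains that have a common image chain. Ma (2026) gives two finite Markov presentations whose canonical join has infinite Hankel rank, although in that example a different finite realisation exists. Our datasets can be read as two chains whose common image is far from Markov. We claim no novelty for the bare fact that a Markov coupling can then fail to exist. What is new, to our knowledge, is a lower bound that covers all couplings and all directed acyclic graphs, tolerates nearly trivial accuracy, and has the optimal rate.

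The proofs borrow several ideas. Storing a running parity in a hidden Markov chain is standard (see Mossel and Roch, 2006). The identity used in Theorem 6 is one of the binomial relations of a log-linear model (see Geiger et al., 2006). The averaging in Lemma 11 is in the spirit of average sensitivity arguments (Boppana, 1997). We pass from divergence to total variation by a change of measure, as in Tyagi and Watanabe (2020). The upper bound uses closure under lowest common ancestors, as in Fomin et al. (2012).

## 3. The Datasets $DS(m,k)$

### 3.1 Notation and Motivation

Two datasets measure sets of variables $V_1,V_2$ and have distributions $P_1^*,P_2^*$. We put $V=V_1\cup V_2$ and call $C=V_1\cap V_2$ the centre. A subscript $U$ denotes restriction or marginalisation to the set of variables $U$. The datasets are *consistent* if they have the same marginal $P^*_C$ on $C$. In that case

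$$P^\dagger(v)=P_1^*(v_{V_1})\,P_2^*(v_{V_2\setminus C}\mid v_C), \tag{1}$$

with the value $0$ when $P^*_C(v_C)=0$ (Landes and Williamson, 2022, §5.3).

**Definition 1 (Nets).** A *family* of a Bayesian net is a variable together with its parents. A net is *$d$-narrow* if no family contains more than $d$ centre variables. A distribution is *tree-structured* if it has a Bayesian net in which every variable has at most one parent. When we count parameters, we count the free entries of full conditional probability tables.

A $d$-narrow net may have arbitrarily large families, since only centre variables are counted. We also consider nets on $V\cup W$, where $W$ is a possibly empty finite set of *auxiliary* variables. We write $r$ for the logarithm of the number of joint states of $W$, so $r=0$ if $W$ is empty. Logarithms are natural.

**Definition 2 (Error).** The *error* of a probability function $Q$ on $V\cup W$ is

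$$\operatorname{err}(Q)=\operatorname{TV}(Q_{V_1},P_1^*)+\operatorname{TV}(Q_{V_2},P_2^*),$$

where $\operatorname{TV}(P,P')=1-\sum_u\min\{P(u),P'(u)\}$ is total variation distance.

Error at most 1 is trivial to achieve: keep a net for $P_1^*$ and add the remaining variables as isolated vertices.

We write $H$ for entropy and $D$ for Kullback–Leibler divergence. We use the chain rule for $D$, its monotonicity under marginalisation, and the following consequence of Jensen's inequality. If $F\ge0$ is positive on the support of $R$, and $D(R\|P)$ is finite, then

$$\mathbb E_R\log F\le D(R\|P)+\log\mathbb E_PF. \tag{2}$$

**Motivation.** Let $\Gamma=\{00,01,10,11\}$, with coordinatewise addition modulo 2, and write $0$ for $00$. The three lines $\{0,\beta\}$, $\beta\neq0$, cover the origin three times and every other point once. So does the whole plane together with two extra copies of the origin. Our two datasets decompose the distribution of a long sum $s$ of centre variables in these two ways (Table 1).

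*Table 1: Joint probabilities of a label and the sum $s$, in sixths.*

| Dataset | Label | $s=00$ | $s=01$ | $s=10$ | $s=11$ |
|---|---|---|---|---|---|
| 1 | idle | 1 | 1 | 1 | 1 |
| 1 | active | 2 | 0 | 0 | 0 |
| 2 | $\beta=01$ | 1 | 1 | 0 | 0 |
| 2 | $\beta=10$ | 1 | 0 | 1 | 0 |
| 2 | $\beta=11$ | 1 | 0 | 0 | 1 |

Each dataset records only as much of the running sum as it needs. When the first is idle and the second has label $\beta$, neither record distinguishes $s=0$ from $s=\beta$. We shall see that a sparse net cannot favour $s=\beta$ in this situation. Yet Table 1 requires an idle label to come with a non-zero sum three times as often as with a zero sum.

### 3.2 The Construction in Detail

Fix $m\ge2$ and $k\ge1$, and put $n=mk$. There are $3n$ variables $A_{b,i},B_{b,i},C_{b,i}$, indexed by a *block* $b\le k$ and a *position* $i\le m$. The first dataset measures the $A$'s and $C$'s, and the second measures the $B$'s and $C$'s.

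For $x\in\Gamma^n$ put $s_{b,0}=0$, $s_{b,i}=x_{b,1}+\dots+x_{b,i}$ and $s_b=s_{b,m}$. For $\beta\ne0$ let $[s]_\beta$ be the coset $\{s,s+\beta\}$.

**Definition 3 (Regular Assignments).** Given $\alpha\in\{0,1\}^k$, $\beta\in(\Gamma\setminus\{0\})^k$ and $x\in\Gamma^n$, let $v(\alpha,\beta,x)$ be the assignment

$$
C_{b,i}=x_{b,i},\qquad
A_{b,i}=\begin{cases}*&\text{if }\alpha_b=0,\\ (s_{b,i-1},s_{b,i})&\text{if }\alpha_b=1,\end{cases}\qquad
B_{b,i}=\big(\beta_b,[s_{b,i-1}]_{\beta_b},[s_{b,i}]_{\beta_b}\big).
$$

These $6^k4^n$ distinct assignments are called *regular*. Block $b$ is *idle* if $\alpha_b=0$ and *active* otherwise. A regular assignment is *admissible* if $s_b\in\{0,\beta_b\}$ for every block and $s_b=0$ for every active block. An assignment to $V\cup W$ is regular or admissible if its restriction to $V$ is.

The variables $C_{b,i}$, $A_{b,i}$ and $B_{b,i}$ have 4, 17 and 12 values respectively.

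**Definition 4 (The Pair $DS(m,k)$).** In both distributions the blocks are independent, and the variables are computed as in Definition 3.

- Under $P_1^*$, with probability $2/3$ block $b$ is idle and $x_b$ is uniform on $\Gamma^m$. With probability $1/3$ it is active and $x_b$ is uniform subject to $s_b=0$.
- Under $P_2^*$, the label $\beta_b$ is uniform on $\Gamma\setminus\{0\}$, and $x_b$ is uniform subject to $s_b\in\{0,\beta_b\}$.

An assignment $v$ is admissible exactly when $P_1^*(v_{V_1})>0$ and $P_2^*(v_{V_2})>0$.

**Proposition 5.** *The two distributions of $DS(m,k)$ are consistent and tree-structured. Their common marginal is*

$$P_C^*(x)=4^{-n}\prod_{b=1}^k\psi(s_b),\qquad \psi(0)=2,\quad \psi(s)=\tfrac23\ \text{ for }s\ne0. \tag{3}$$

**Proof:** Relative to the uniform distribution, $x_b$ has density $\frac23+\frac43\mathbf 1[s_b=0]$ under $P_1^*$ and density $\frac23\,|\{\beta\neq 0:s_b\in\{0,\beta\}\}|$ under $P_2^*$. Both equal $\psi(s_b)$.

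Now fix a block and drop its index. If it is active, $s_1,\dots,s_{m-1}$ are independent and uniform. So $P_1^*$ is generated by the following tables, in which $u$ denotes a fresh uniform element of $\Gamma$ at positions $i<m$, and $u=0$ at position $m$.

- $A_1$ is $*$ with probability $2/3$, and is $(0,u)$ otherwise.
- The value $*$ is followed by $*$, and $(s,s')$ is followed by $(s',u)$.
- $C_i$ is uniform if $A_i=*$, and equals $s+s'$ if $A_i=(s,s')$.

The same reasoning in the quotient group gives tables for $P_2^*$.

- $B_1=(\beta,[0]_\beta,[u]_\beta)$, with $\beta$ uniform.
- The value $(\beta,c,c')$ is followed by $(\beta,c',[u]_\beta)$.
- $C_i$ is uniform on the coset $c+c'$ if $B_i=(\beta,c,c')$.

In both nets every variable has at most one parent. ■

Each distribution thus has a net with $O(n)$ parameters. Each can also be estimated in total variation from polynomially many observations (Bhattacharyya et al., 2021).

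## 4. Exact Agreement

For exact agreement one block is enough, so we take $k=1$ and drop the block index.

**Theorem 6.** *Let $Q$ be a probability function on $V$ that agrees with both distributions of $DS(m,1)$. In every factorisation of $Q$ into non-negative functions, some factor involves all $m$ centre variables. In particular, every Bayesian net on $V$ that agrees with both datasets has a family containing the centre, and has at least $3\cdot4^{m-1}$ parameters.*

**Proof:** Suppose that every factor omits some centre variable. Note that $Q$ is supported on admissible assignments. Fix $\beta\ne0$ and put $q(x)=Q(v(0,\beta,x))$. If $x$ has sum $\beta$, then $v(0,\beta,x)$ is the only admissible assignment extending $x$. Hence, by (3),

$$q(x)=\tfrac23\,4^{-m}\quad\text{whenever }s=\beta. \tag{4}$$

The vectors with sum in $\{0,\beta\}$ are partitioned into cubes $[x_1]_\beta\times\dots\times[x_m]_\beta$. Half of each cube has sum $0$ and half has sum $\beta$. On a cube, all the $A_i$ and $B_i$ in $v(0,\beta,x)$ are constant.

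If a factor omits $C_i$, then adding $\beta$ to $x_i$ exchanges the two halves and leaves that factor unchanged. The product of the factor over one half therefore equals its product over the other. The same follows for $q$. By (4), the geometric mean of $q$ on the half with sum $0$ is $\frac234^{-m}$, and so its arithmetic mean there is at least $\frac234^{-m}$. There are $4^{m-1}$ vectors with sum $0$, so

$$Q(\text{idle},\ \text{label }\beta,\ s=0)\ge\tfrac16 .$$

Summing over the three labels gives $Q(\text{idle},\ s=0)\ge\frac12$. But $P_1^*(\text{idle},\ s=0)=\frac16$, a contradiction.

A table involving the whole centre has at least $4^m$ entries. At least three quarters of them are free, since every variable has at least four values. ■

The order $4^m$ is attained. To represent $P^\dagger$, take a complete graph on the centre, make all centre variables parents of $A_1$ and $B_1$, and compute each later $A_i$ or $B_i$ from its predecessor and $C_i$. So no exact replacement for OBN-2cDS that outputs a net on $V$ can avoid tables over the whole centre, even on tree-structured inputs.

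**Remark 7 (OBN-cDS).** The union $\mathcal G$ of the two trees is a ladder whose $i$th rung is $A_i-C_i-B_i$. Adding the edges $A_iB_i$ and $A_iB_{i+1}$ triangulates it. Hence $\mathcal G$ has a minimal triangulation in which no two centre variables are adjacent. OBN-cDS may choose this triangulation, and the families of its output are then cliques of it. By Theorem 6, no net with these families agrees with both datasets, already for $m=2$.

Theorems 3 and 10 of Landes and Williamson (2022) therefore fail as stated. The gap is the passage, after their Theorem 34, from the graph in which each $V_i$ is complete to its subgraph $\mathcal G$. Formula (1) does not depend on that step.

## 5. Approximate Agreement

### 5.1 Statement and Overview

The proof of Theorem 6 multiplies exponentially many probabilities, and a single zero would defeat it. A different argument gives a bound that survives almost any error.

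**Theorem 8.** *Consider $DS(m,k)$ and let $Q$ be the distribution of a $d$-narrow Bayesian net on $V\cup W$. Suppose that*

$$d\le m/220\qquad\text{and}\qquad dr\le n/88.$$

*Then*

$$\operatorname{err}(Q)\ge1-e^{-k/90}.$$

*Moreover, $D(P\|Q_V)\ge k/44$ for every probability function $P$ on $V$ that agrees with both datasets, including $P^\dagger$.*

**Corollary 9.** *Let $0<\varepsilon<1$ and fix $k>90\log(1/\varepsilon)$. For the pair $DS(m,k)$, which has $N=3mk$ variables, every Bayesian net on $V$ with error at most $1-\varepsilon$ has at least $\frac34\cdot4^{N/(660k)}$ parameters.*

**Proof:** By Theorem 8, some family contains more than $m/220=N/(660k)$ centre variables. ■

To prove Theorem 8, we pick a random centre variable in each block, called its *pivot*. We replace every table that involves a pivot by a conditional of a fixed reference distribution. The resulting distribution is exactly symmetric between $s_b=0$ and $s_b=\beta_b$ in idle blocks, which puts it at divergence $\Omega(k)$ from any function fitting the data. Replacing *all* the tables would cost only $O(k+r)$ in divergence, and each table is replaced with probability at most $d/m$. So the original net was already far from the data.

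### 5.2 A Symmetry of the Reference Distribution

Let $\mu$ be the uniform distribution on the regular assignments to $V\cup W$. Fix a pivot in each block. For $\xi\in\{0,1\}^k$, define a map $\sigma_\xi$ on regular assignments: in each idle block $b$ with $\xi_b=1$, add $\beta_b$ to the pivot.

The result is regular with no other variable changed, since the $A$'s of an idle block equal $*$ and the $B$'s record only cosets of $\{0,\beta_b\}$. Each $\sigma_\xi$ is an involution and preserves admissibility. We need it to preserve the probabilities of partial assignments too, because the net may order its variables in any way.

**Lemma 10.** *For every regular $z$, every $\xi$ and every $U\subseteq V\cup W$, we have $\mu_U(z_U)=\mu_U((\sigma_\xi z)_U)$.*

**Proof:** Write $z=(v(\alpha,\beta,x),w)$ and $\sigma_\xi z=(v(\alpha,\beta,x+t),w)$. Keeping this vector $t$ fixed, consider the bijection

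$$\tau:(v(\alpha',\beta',x'),w')\longmapsto(v(\alpha',\beta',x'+t),w')$$

of the regular assignments. We claim that if $z'$ agrees with $z$ on a variable, then $\tau z'$ agrees with $\tau z=\sigma_\xi z$ on that variable.

This is clear for centre variables, auxiliary variables, and variables in blocks where $t$ vanishes. Let $b$ be a block where $t$ does not vanish, so that $b$ is idle in $z$. Agreement on $A_{b,i}$ forces $b$ to be idle in $z'$, and the value remains $*$ in both images. Agreement on $B_{b,i}$ forces $\beta'_b=\beta_b$, and then adding $t$ changes $B_{b,i}$ in neither assignment.

The claim gives $\mu_U(z_U)\le\mu_U((\sigma_\xi z)_U)$. The reverse inequality follows because $\sigma_\xi$ is an involution. ■

### 5.3 Replacing the Tables That Involve Pivots

On the support of $P_1^*$ define the test function

$$\Phi=\prod_{b=1}^k g_b,\qquad
g_b=\begin{cases}1&\text{if $b$ is active},\\ 3/4&\text{if $b$ is idle and }s_b=0,\\ 5/4&\text{if $b$ is idle and }s_b\ne0.\end{cases}$$

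We also regard $\Phi$ as a function of admissible assignments to $V\cup W$.

**Lemma 11.** *Let $Q$ be given by a $d$-narrow Bayesian net on $V\cup W$, and let $R$ be any probability function supported on admissible assignments. Then*

$$\mathbb E_R\log\Phi\le D(R\|Q)+\frac dm\,D(R\|\mu).$$

**Proof:** We may assume that $D(R\|Q)$ is finite. List the variables as $Z_1,Z_2,\dots$ in a topological order of the net, and write $Q_j(z_j\mid par_j)$ for its tables. Put

$$q_j=\mathbb E_R\,D\big(R(\cdot\mid z_{<j})\,\|\,Q_j(\cdot\mid par_j)\big),\qquad
e_j=\mathbb E_R\,D\big(R(\cdot\mid z_{<j})\,\|\,\mu(\cdot\mid z_{<j})\big),$$

where each conditional is a distribution of $Z_j$. These numbers are non-negative and do not depend on any choice of pivots. By the chain rule, $\sum_jq_j=D(R\|Q)$ and $\sum_je_j=D(R\|\mu)$.

Fix pivots, and let $J$ be the set of indices whose family contains a pivot. Define the probability function

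$$Q'(z)=\prod_{j\notin J}Q_j(z_j\mid par_j)\prod_{j\in J}\mu(z_j\mid z_{<j}),$$

taking conditionals on $\mu$-null events to be uniform.

For regular $z$ we have $Q'(\sigma_\xi z)=Q'(z)$. Indeed, a factor with $j\notin J$ involves no pivot. A factor with $j\in J$ is a ratio of two positive marginals of $\mu$, and Lemma 10 applies to both.

Let $z$ be admissible and let $\xi$ be uniform. In $\sigma_\xi z$ the sums of the idle blocks are independent, and $s_b$ is uniform on $\{0,\beta_b\}$. So $\Phi(\sigma_\xi z)$ has mean 1. Let $F$ equal $\Phi$ on admissible assignments and $0$ elsewhere. The invariance of $Q'$ now gives

$$\mathbb E_{Q'}F=Q'(\text{admissible})\le1.$$

By (2) and the chain rule,

$$\mathbb E_R\log\Phi\le D(R\|Q')=\sum_{j\notin J}q_j+\sum_{j\in J}e_j\le D(R\|Q)+\sum_{j\in J}e_j .$$

Finally, choose the pivot of each block uniformly at random. Each centre variable is a pivot with probability $1/m$, so each $j$ lies in $J$ with probability at most $d/m$. Averaging the last inequality proves the lemma. ■

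**Lemma 12.** *Under the hypotheses of Theorem 8, every probability function $R$ supported on admissible assignments satisfies*

$$D(R\|Q)+\Big(1+\frac dm\Big)D(R_{V_1}\|P_1^*)\ge\frac k{44}.$$

**Proof:** Write $D_1=D(R_{V_1}\|P_1^*)$. By Table 1 and the independence of the blocks,

$$\mathbb E_{P_1^*}\Phi^{-1}=\Big(\frac13+\frac16\cdot\frac43+\frac12\cdot\frac45\Big)^k=\Big(\frac{43}{45}\Big)^k .$$

The inequality $\log\frac{1+y}{1-y}\ge2y$ at $y=1/44$ gives $\log\frac{45}{43}\ge\frac1{22}$. So (2), applied to $\Phi^{-1}$, yields

$$\mathbb E_R\log\Phi\ge\frac k{22}-D_1. \tag{5}$$

Next, $4^nP_C^*\le2^k$ by (3), and so

$$n\log4-H(R_C)=D(R_C\|P_C^*)+\mathbb E_R\log(4^nP_C^*)\le D_1+k\log2 .$$

Since $H(R)\ge H(R_C)$ and $\log12<5/2$,

$$D(R\|\mu)=k\log6+n\log4+r-H(R)\le D_1+\tfrac52k+r. \tag{6}$$

Substituting (5) and (6) into Lemma 11 gives

$$D(R\|Q)+\Big(1+\frac dm\Big)D_1\ge\frac k{22}-\frac{5dk}{2m}-\frac{dr}m .$$

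By hypothesis, each of the two subtracted terms is at most $k/88$. ■

### 5.4 Proof of Theorem 8

For assignments $z$ with $Q(z)>0$, put

$$a_1(z)=\min\Big\{1,\frac{P_1^*(z_{V_1})}{Q_{V_1}(z_{V_1})}\Big\},\qquad a_2(z)=\mathbf 1\big[P_2^*(z_{V_2})>0\big],$$

and let $\lambda=\mathbb E_Q[a_1a_2]$. We have $\mathbb E_Qa_1=1-\operatorname{TV}(Q_{V_1},P_1^*)$ and $\mathbb E_Qa_2\ge1-\operatorname{TV}(Q_{V_2},P_2^*)$. As $a_1a_2\ge a_1+a_2-1$, it follows that

$$\lambda\ge1-\operatorname{err}(Q).$$

It suffices to show that $\lambda\le e^{-k/90}$, and we may assume $\lambda>0$. The probability function $R=a_1a_2Q/\lambda$ is supported on admissible assignments. It satisfies $R\le Q/\lambda$ and $R_{V_1}\le P_1^*/\lambda$ pointwise. Both divergences in Lemma 12 are therefore at most $\log(1/\lambda)$, and

$$\Big(2+\frac1{220}\Big)\log\frac1\lambda\ge\frac k{44}.$$

Hence $\lambda\le e^{-k/90}$.

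For the second claim, let $P$ agree with both datasets and assume that $D(P\|Q_V)$ is finite. Apply Lemma 12 to $R(v,w)=P(v)Q(w\mid v)$. Here $R_{V_1}=P_1^*$ and $D(R\|Q)=D(P\|Q_V)$. ■

### 5.5 Strictly Positive Distributions

The bound on the error does not depend on the zeros in our tables.

**Proposition 13.** *For every $m\ge 2$, $k\ge 1$ and $\varepsilon>0$, there are consistent, strictly positive, tree-structured distributions on the same $V_1$ and $V_2$ with respect to which every net satisfying the hypotheses of Theorem 8 has error at least $1-e^{-k/90}-\varepsilon$.*

The proof is in Appendix A.

## 6. Matching Upper Bounds

### 6.1 Nets on the Measured Variables

We now show that the rate in Theorem 8 is the right one. The following algorithm reproduces the first dataset exactly and guesses a few variables of the second. Conditionals on null events are taken to be uniform.

> **Input:** consistent tree-structured distributions $P_1^*,P_2^*$ and an integer $d\ge2$.
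>
> 1) Let $T$ be a rooted tree on $V_2$ that contains the edges of the net of $P_2^*$.
> 2) Working on a copy of $T$, repeatedly mark a deepest vertex whose remaining subtree has at least $d-1$ vertices, and delete that subtree.
> 3) Let $S$ consist of the marked vertices and their pairwise lowest common ancestors in $T$.
> 4) Generate $V_1$ by the net of $P_1^*$.
> 5) Generate the variables of $S\setminus C$ independently and uniformly.
> 6) For each component $E$ of $T-S$, with set of neighbours $\partial E\subseteq S$, generate $E\setminus C$ from $P_2^*(v_{E\setminus C}\mid v_{E\cap C},v_{\partial E})$, one variable at a time.
>
> **Output:** a Bayesian net on $V$, with distribution $Q$.

**Theorem 14.** *Suppose that there are at most $N$ variables, each with at most $K$ values. Every family of the output has at most $d$ variables, and*

$$\operatorname{err}(Q)\le1-K^{-2N/(d-1)},\qquad D(P^\dagger\|Q)\le\frac{2N\log K}{d-1}.$$

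**Proof:** Step 2 marks at most $N/(d-1)$ vertices, and their removal from $T$ leaves components with at most $d-2$ vertices. The vertices added in Step 3 are the unmarked branching vertices of the union of the paths from the root to the marked vertices. They do not outnumber the marked vertices. Thus $|S|\le2N/(d-1)$, and $S$ is closed under lowest common ancestors.

A component $E$ has at most one neighbour above it. It also has at most one below it, since the lowest common ancestor of two such neighbours would lie in both $E$ and $S$. Hence $|E\cup\partial E|\le d$, which bounds the families created in Step 6. The other families have at most two variables.

Separation in $T$ implies conditional independence under $P_2^*$. So, whenever $P^\dagger(v)>0$,

$$P_2^*(v_{V_2\setminus C}\mid v_C)=P_2^*(v_{S\setminus C}\mid v_C)\prod_E P_2^*(v_{E\setminus C}\mid v_{E\cap C},v_{\partial E}).$$

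The algorithm replaces the first factor on the right, which is at most 1, by a constant that is at least $K^{-|S|}$. By (1), $Q\ge K^{-|S|}P^\dagger$ pointwise, which gives the bound on the divergence. Also $Q_{V_1}=P_1^*$ and $Q_{V_2}\ge K^{-|S|}P_2^*$, which gives the bound on the error. ■

**Corollary 15 (The Worst-Case Trade-Off).** *Let $2\le d\le N/660$. Take the supremum over consistent pairs of tree-structured distributions on at most $N$ variables in all, each with at most 17 values. Take the infimum over Bayesian nets on these variables whose families have at most $d$ members. Then*

$$\sup\ \inf\ \operatorname{err}(Q)=1-e^{-\Theta(N/d)},\qquad \sup\ \inf\ D(P^\dagger\|Q)=\Theta(N/d),$$

*with absolute implied constants.*

**Proof:** The upper bounds follow from Theorem 14. For the lower bounds, apply Theorem 8 with $m=220d$ and $k=\lfloor N/(660d)\rfloor\ge N/(1320d)$. ■

### 6.2 Auxiliary Variables

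The hypothesis $dr\le n/88$ in Theorem 8 can be relaxed by at most a constant factor.

**Proposition 16.** *Let $1\le d\le m$. The function $P^\dagger$ of $DS(m,k)$ is the marginal on $V$ of a $d$-narrow Bayesian net on $V\cup W$ that has $dr\le12n$ and families of at most $d+2$ variables.*

**Proof:** By (1), the blocks are independent under $P^\dagger$, and the probability of a regular assignment to a block depends only on $(\alpha_b,\beta_b,s_b)$. Given this triple, $s_{b,1},\dots,s_{b,m-1}$ are therefore independent and uniform.

Cut each block into $\lceil m/d\rceil$ segments of length at most $d$. Give each segment an auxiliary variable that records $(\alpha_b,\beta_b,s_b)$ and the running sums at its two ends. The auxiliary variables of a block form a Markov chain. Given them, the segments are independent, and each depends only on its own auxiliary variable.

Generate the centre variables of a segment one at a time, given that auxiliary variable. Then compute each $A$ and $B$ of the segment from the auxiliary variable and these centre variables. This gives families of the required form. There are at most $2n/d$ auxiliary variables, each with at most $2\cdot3\cdot4^3=384<e^6$ values. So $r\le12n/d$. ■

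## 7. Concluding Remarks

Two consistent datasets can be integrated without optimisation, but they need not admit a small net on their variables, even if each is tree-structured. The maximum entropy principle is not responsible for this, since our lower bounds apply to every function that fits the data. In the worst case, a Bayesian net on the measured variables needs exponentially many parameters to bring its error a fixed amount below the trivial bound of 1. On our examples, auxiliary variables remove the difficulty once they carry on the order of $n/d$ bits.

Three questions remain open. (i) Does Theorem 8 have an analogue for binary variables and distributions of bounded treewidth? Lemma 10 uses the fact that each $A_{b,i}$ and $B_{b,i}$ reveals its label, which a binary encoding would not preserve. (ii) What is the trade-off for approximate agreement by Markov nets? Theorem 6 covers them, but Lemma 11 needs normalised tables. (iii) How much auxiliary state suffices for an arbitrary pair of tree-structured datasets? Proposition 16 answers this only for the pairs constructed here.

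## Appendix A. Proof of Proposition 13

Modify both nets in the proof of Proposition 5 as follows. Whenever a variable is generated, replace its value, independently with probability $\eta\in(0,1)$, by a uniform value from its whole range. The new distributions are tree-structured and strictly positive. Each is within total variation distance $2n\eta$ of the original, so the error of any net changes by at most $4n\eta$. Choose $\eta\le\varepsilon/(4n)$. It remains to prove consistency.

Fix a block in either net, and condition on the set of its variables that are replaced. We claim that if this set is non-empty, then the centre variables of the block are uniform on $\Gamma^m$.

Suppose first that only centre variables are replaced. By (3), every proper subset of the centre variables of a block was uniformly distributed, so the claim holds.

Otherwise, cut the block immediately before each replaced $A$ or $B$. The resulting pieces are independent, and each has its own label. An idle piece has uniform centre variables. In any other piece, given its label, the running sums recorded along it (or their cosets) are independent and uniform, except possibly for a fixed value at one end. Both ends cannot be fixed, because a piece either begins with a replaced variable or ends before position $m$. The successive differences are therefore independent and uniform, and so are the centre variables generated from them. Replacing some of these by fresh uniform values preserves uniformity. This proves the claim.

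In both nets the blocks are independent, and a block has no replacement with probability $(1-\eta)^{2m}$. So in both, the centre marginal of each block is the same mixture of the original marginal and the uniform distribution. ■
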